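# The Worst-Case Conservatism of Quadratic Lipschitz Certificates for Quadratically Stable LPV Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct parametrizations of *linear parameter-varying state-space* (LPV-SS) models enforce a Lipschitz bound through a quadratic storage function. This paper determines how far the best such bound can exceed the true Lipschitz constant when the scheduling varies arbitrarily. Over systems with $n$ states that are quadratically stable with rate $\alpha$, the worst ratio is $(1-\alpha)^{-\lfloor(4n-2)/3\rfloor/2}$, up to a factor $K^{\pm n}$ with $K$ an absolute constant. The lower bound holds for every LPV-SS model that reproduces the input-output behavior exactly, whatever its state dimension and coefficient functions. Letting the storage function depend on $L$ consecutive scheduling values replaces $\alpha$ by $\alpha^{L+1}$ and leaves the exponent unchanged. For the overshoot certified by a quadratic Lyapunov function, the sharp exponent is $\lfloor4(n-1)/3\rfloor/2$.

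## I. Introduction

A model learned from data is easier to trust if its stability and gain are guaranteed by construction [2]. Verhoek, Wang and Tóth [1] achieve this for LPV-SS models with two unconstrained parametrizations. The first produces models that contract at a rate $\alpha$ in a constant quadratic metric. The second produces models whose Lipschitz bound $\gamma$ is certified by a constant quadratic storage function. Both rest on sufficient conditions. It is therefore natural to ask how the two classes are related: if a system belongs to the first and has Lipschitz constant one, how large must $\gamma$ be before the second can represent it?

For decay rates, the conservatism of quadratic functions is well understood: they lose at most a factor $\sqrt n$ [3], [4]. Philippe, Essick, Dullerud and Jungers [5], whose work is the closest to ours, characterize the gain by storage functions built from norms and extend this type of converse theorem to performance. An argument that gives up a factor $\sqrt n$ in the rate, however, does not apply to slowly decaying systems.

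Storage functions that depend on a window of scheduling values become exact as the window grows [6], [7]. A similar result for the cost-to-go, with accuracy factors computed for each instance, is given in [8]. For a single stable matrix of order $n\ge2$, Li and Zhou [9] recently showed that the best quadratic bound on the overshoot is off by less than the sharp factor $2(n-1)$, whatever the stability margin. To our knowledge, the worst-case loss under scheduling has not been determined for either the gain or the overshoot.

We determine both losses, up to a factor $K^{\pm n}$, for quadratically stable systems under arbitrary scheduling. Each is a power of $1/(1-\alpha)$, with the following exponents.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Lipschitz constant | 0 | 1 | 3/2 | 2 | 3 | 7/2 | 4 | 5 |
| Overshoot | 0 | 1/2 | 1 | 2 | 5/2 | 3 | 4 | 9/2 |

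The upper bound gives a value of $\gamma$ that always suffices. The lower bound shows that extra states, larger networks and a fixed scheduling window cannot improve its exponent.

The upper bound compares two norms through an ordered diagonal scaling, a device used by Bochi [10]. The main new step is to shrink all ratios of that scaling together, so that the slack created at one ratio pays for shrinking its neighbors. The lower bound chains scalar blocks with planar blocks of the kind that make the factor $\sqrt n$ tight. Seen through a quadratic function, these blocks resonate in a sense close to that of [11], although the true trajectories do not.

Section II states the problem. Section III gives the results and proves the upper bounds. Section IV constructs the matching examples, and Section V concludes.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $e_i$ for coordinate vectors and $\circ$ for the entrywise product. The constant $K\ge1$, which may change between occurrences, and the constants in $O(\cdot)$ are absolute.

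## II. Problem Statement

Consider an LPV-SS model $\mathcal M$,

$$
\begin{bmatrix}x_{t+1}\\y_t\end{bmatrix}=W(p_t)\begin{bmatrix}x_t\\u_t\end{bmatrix},\qquad
W(p)=\begin{bmatrix}A(p)&B(p)\\C(p)&D(p)\end{bmatrix}, \tag{1}
$$

where $x_t\in\mathbb R^n$, the function $W$ is bounded on a set $\mathbb P$, and $p_t\in\mathbb P$ is an arbitrary sequence. We omit the bias term of [1], since it cancels in the difference of two trajectories.

The *Lipschitz constant* $\gamma(\mathcal M)$ is the least $\gamma$ such that $\sum|y_t|^2\le\gamma^2\sum|u_t|^2$ for $x_0=0$, all $p$ and $u$, and all finite horizons. Two models are *equivalent* if their outputs from zero initial states agree for all $p$ and $u$. Their state dimensions may differ.

**Definition 1.** The class $\mathcal Q(n,\alpha)$, $\alpha\in(0,1)$, consists of the models with $n$ states for which some $\mathcal X\succ0$ satisfies $A(p)^\top\mathcal XA(p)\preceq\alpha^2\mathcal X$ on $\mathbb P$. The set $\mathbb P$ and the numbers of inputs and outputs are arbitrary.

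**Definition 2.** A *certificate* with window $L\ge0$ and level $\gamma$ is a positive semidefinite matrix function $\mathcal X$ on $\mathbb P^L$ such that, for all $q_0,\dots,q_L\in\mathbb P$,

$$
W(q_0)^\top\begin{bmatrix}\mathcal X(q_1,\dots,q_L)&0\\0&I\end{bmatrix}W(q_0)\preceq\begin{bmatrix}\mathcal X(q_0,\dots,q_{L-1})&0\\0&\gamma^2I\end{bmatrix}. \tag{2}
$$

We write $\gamma_L(\mathcal M)$ for the infimum of the levels of such certificates over *all models equivalent to* $\mathcal M$.

Summing (2) along a trajectory gives $\gamma_L(\mathcal M)\ge\gamma(\mathcal M)$. For $L=0$ the matrix $\mathcal X$ is constant. With $\mathcal X\succ0$ and strict inequality, (2) is then the condition parametrized in [1, Thm. 2]. The case $L=1$ is the usual parameter-dependent storage function.

**Definition 3.** The *overshoot* $\mu(\mathcal M)$ is the supremum of $\|A(p_{t-1})\cdots A(p_0)\|$ over all $t\ge0$ and all $p$. The *certified overshoot* $\mu_{\rm q}(\mathcal M)\ge\mu(\mathcal M)$ is the infimum of $(\lambda_{\max}(\mathcal X)/\lambda_{\min}(\mathcal X))^{1/2}$ over all $\mathcal X\succ0$ with $A(p)^\top\mathcal XA(p)\preceq\mathcal X$ on $\mathbb P$.

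**Problem 1.** Determine the growth of

$$
\Gamma_L(n,\alpha)=\sup_{\substack{\mathcal M\in\mathcal Q(n,\alpha)\\ \gamma(\mathcal M)>0}}\frac{\gamma_L(\mathcal M)}{\gamma(\mathcal M)},\qquad
\Omega(n,\alpha)=\sup_{\mathcal M\in\mathcal Q(n,\alpha)}\frac{\mu_{\rm q}(\mathcal M)}{\mu(\mathcal M)}.
$$

## III. Main Results

### A. Sharp bounds

Set

$$
\kappa_n=\frac12\left\lfloor\frac{4n-2}{3}\right\rfloor,\qquad \kappa'_n=\frac12\left\lfloor\frac{4(n-1)}{3}\right\rfloor.
$$

**Theorem 1.** *For all $n\ge1$, $L\ge0$ and $\alpha\in(0,1)$,*

$$
K^{-n}(1-\alpha^{L+1})^{-\kappa_n}\le\Gamma_L(n,\alpha)\le K^{n}(1-\alpha^{L+1})^{-\kappa_n}.
$$

*The upper bound is achieved by a certificate for the given realization, which for $L=0$ is positive definite and satisfies (2) strictly. The lower bound already holds for systems with one input, one output, $\mathbb P=[0,1]$ and continuous piecewise affine $W$.*

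**Theorem 2.** *For all $n\ge1$ and $\alpha\in(0,1)$,*

$$
K^{-n}(1-\alpha)^{-\kappa'_n}\le\Omega(n,\alpha)\le K^{n}(1-\alpha)^{-\kappa'_n}.
$$

*The upper bound is achieved by a Lyapunov matrix that certifies the rate $1-(1-\alpha)/16$.*

An exponential factor in Theorem 1 is unavoidable, even for very small $\alpha$.

**Corollary 1.** *For $n\ge2$, $\log\Gamma_0(n,\alpha)$ lies between two positive absolute multiples of $n\log\frac{2}{1-\alpha}$.*

**Remark 1.** For $n\ge2$ we have $\kappa_n\ge n/2$. Hence $\Gamma_L(n,\alpha)\le2$ requires $L+1\ge K^{-1}/(1-\alpha)$. The window must be at least a fixed fraction of the certified time constant.

The lower bounds and Corollary 1 are proved in Section IV.

### B. From a storage norm to a quadratic storage function

Call a norm $N$ on $\mathbb R^n$ a *storage norm* if

$$
N(A(p)x+B(p)u)^2+|C(p)x+D(p)u|^2\le N(x)^2+|u|^2\quad\text{for all }x,u,p. \tag{3}
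$$

Both upper bounds follow from the next result. Its proof uses Lemmas 1 and 2 in the Appendix.

**Proposition 1.** *Let $\mathcal M\in\mathcal Q(n,\alpha)$ have a storage norm $N$. Then there are an invertible matrix $S$ and a positive $\gamma\le K^n(1-\alpha)^{-\kappa_n}$ such that*

$$
\left\|\begin{bmatrix}S&0\\0&I\end{bmatrix}W(p)\begin{bmatrix}S^{-1}&0\\0&\gamma^{-1}I\end{bmatrix}\right\|\le1-\frac{1-\alpha}{16}\quad\text{for all }p. \tag{4}
$$

*Moreover, the largest and smallest values of $|Sx|/N(x)$ have ratio at most $K^n(1-\alpha)^{-\kappa'_n}$.*

*Proof.* Put $\varepsilon=\sqrt{1-\alpha}$. We suppress the argument $p$. All coordinates and scalings chosen below are independent of $p$.

**Step 1: normalization.** Choose coordinates in which $\|A\|\le\alpha$. By (3), $A$ is also nonexpansive for $N$. Pass to the orthonormal coordinates of Lemma 2, with its matrix $T=\operatorname{diag}(\tau_i)$, ratios $G_k=\tau_{k+1}/\tau_k\ge1$ and numbers $\eta_k=G_{k-1}^{-1}+G_k^{-1}+G_{k+1}^{-1}$. Here $G_k=\infty$ unless $1\le k<n$. Write

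$$
\hat A=T^{-1}AT,\quad \hat B=T^{-1}B,\quad \hat C=CT,\quad \hat N(\xi)=N(T\xi),\quad \delta_i=1-A_{ii}^2.
$$

By Lemma 2(a), $\Lambda^{-1}|\xi|\le\hat N(\xi)\le\Lambda|\xi|$ with $\Lambda=K^n$. Thus (3) gives $\|\hat B\|,\|\hat C\|\le\Lambda$ and $\|D\|\le1$.

We need finer bounds on the last row $b$ of $\hat B$ and the first column $c$ of $\hat C$. Let $\xi$ maximize $\xi_n$ subject to $\hat N(\xi)\le1$. By (3), $|t(\hat A\xi)_n+bu|\le\xi_n(t^2+|u|^2)^{1/2}$ for all $t$ and $u$. Hence $(\hat A\xi)_n^2+|b|^2\le\xi_n^2$. The last row of $A$ has norm at most one, so $(\hat A\xi)_n=A_{nn}\xi_n+r$ with $|r|\le\Lambda\sqrt{\delta_n}/G_{n-1}$. Therefore

$$
|b|^2\le\xi_n^2\delta_n+2\xi_n|r|\le\Lambda^2\big(\sqrt{\delta_n}+G_{n-1}^{-1}\big)^2.
$$

Similarly, $\hat Ae_1=A_{11}e_1+r'$ with $\hat N(r')\le\Lambda\sqrt{\delta_1}/G_1$, and (3) gives

$$
|c|^2\le\hat N(e_1)^2-\hat N(\hat Ae_1)^2\le\Lambda^2\big(\sqrt{\delta_1}+G_1^{-1}\big)^2.
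$$

Now define

$$
\hat W=\begin{bmatrix}\hat C/\Lambda&D/\Lambda^2\\ \hat A&\hat B/\Lambda\end{bmatrix}.
$$

Index its rows by $0,\dots,n$ and its columns by $1,\dots,n+1$, where $0$ stands for all outputs and $n+1$ for all inputs. Set $\delta_0=\delta_{n+1}=0$. The bounds above and Lemma 2(b),(c) give an absolute constant $K_0\ge1$ with

$$
\|\hat W\|\le K_0,\qquad \|\hat W_{k,k+1}\|\le K_0\big(\sqrt{\delta_k}+\sqrt{\delta_{k+1}}+\eta_k\big)\quad(0\le k\le n). \tag{5}
$$

**Step 2: choice of the scaling.** Let $H=100K_0$. We view $k\in\{0,\dots,n\}$ as the *cut* between the indices $k$ and $k+1$, and call it *wide* if $G_k>H$. The cuts $0$ and $n$ are wide.

Consider vectors $(w_0,\dots,w_n)\in[\varepsilon,1]^{n+1}$ with $w_0=w_n=1$ and with $w_k=\varepsilon$ at every cut that is not wide. Define

$$
m_k=\min_{|l-k|\le1}w_l,\qquad \theta_k=\sqrt{\frac{1-w_k^2}{1-\varepsilon^2}},\qquad h_k=\frac{Hw_k^2}{\varepsilon m_k},
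$$

where $l$ ranges over cuts. Then

$$
w_k^2-\varepsilon^2\le1-\theta_k^2\le w_k^2,\qquad h_k\ge Hw_k/\varepsilon\ge H. \tag{6}
$$

Impose the constraint $\theta_kG_k\ge h_k$ at each wide cut with $0<k<n$. The feasible set is compact, and it contains the vector whose interior entries all equal $\varepsilon$. Choose a feasible $w$ that maximizes $\sum w_k$.

Every constraint is then an equality. Indeed, if the one at $k$ were strict, then $w_k<1$ and we could increase $w_k$ slightly. This can only relax the other constraints.

Put $g_k=\theta_kG_k$ for $0<k<n$, and put $g_0=\varepsilon h_0$ and $g_n=\varepsilon h_n$. At an interior wide cut, $g_k=h_k$. At a cut that is not wide, $\theta_k=1$ and $1\le g_k\le H=h_k$. Define

$$
s_0=1,\quad s_{k+1}=g_ks_k,\quad S=\Lambda\operatorname{diag}(s_1,\dots,s_n)T^{-1},\quad \gamma=\Lambda^2s_{n+1}.
$$

Up to the order of its rows, the matrix in (4) is the matrix $W'$ with entries $W'_{ij}=\hat W_{ij}s_i/s_j$. Let $\Theta$ be the matrix of Lemma 1. For state indices, $W'_{ij}=\Theta_{ij}A_{ij}$ if $i\ge j$, and $W'_{ij}=A_{ij}/\Theta_{ij}$ if $i<j$. Since $\theta_0=\theta_n=0$, we obtain

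$$
W'=\Theta\circ A+E,\qquad
E_{ij}=\begin{cases}\big(1-\prod_{i\le k<j}\theta_k^2\big)W'_{ij},&i<j,\\0,&i\ge j,\end{cases} \tag{7}
$$

where $\Theta\circ A$ is padded with zeros.

**Step 3: the slack in the first term.** Set $\sigma_0=\sigma_{n+1}=1$ and

$$
\sigma_i=\varepsilon^2+\min(w_{i-1},w_i)^2\delta_i\qquad(1\le i\le n).
$$

With $\psi_i$ as in Lemma 1, split $\Theta$ into $\frac14\operatorname{diag}(\psi_i)$ and a positive semidefinite remainder. Lemma 1 gives

$$
x^\top(\Theta\circ A)z\le\frac12\sum_{i=1}^n\Big[\alpha\Big(1-\frac{\psi_i}4\Big)+\frac{\psi_i}4|A_{ii}|\Big](x_i^2+z_i^2).
$$

One minus the bracket is at least $\frac34\varepsilon^2+\frac18\psi_i\delta_i$, which is at least $\sigma_i/8$ by (6). For $x$ indexed like the rows of $W'$ and $z$ like its columns, with $x_{n+1}=0$ and $z_0=0$, it follows that

$$
x^\top(\Theta\circ A)z\le\frac12\sum_{i=0}^{n+1}\Big(1-\frac{\sigma_i}8\Big)(|x_i|^2+|z_i|^2). \tag{8}
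$$

**Step 4: the second term fits in the slack.** We show that the matrix $F_{ij}=E_{ij}/\sqrt{\sigma_i\sigma_j}$ has norm at most $1/16$. In this step only, we replace $g_0,g_n$ by $h_0,h_n$ and $\sigma_0,\sigma_{n+1}$ by $\varepsilon^2$. This leaves $F$ unchanged.

The wide cuts divide $\{0,\dots,n+1\}$ into intervals, and $F$ is strictly block upper triangular for this partition. Let the intervals $I<J$ be separated by the wide cuts $k_1<\dots<k_r$. The other cuts contribute to $F_{IJ}$ only left and right diagonal factors of norm at most one. By (5)–(7) and $\sigma_i\ge\varepsilon^2$,

$$
\|F_{IJ}\|\le\frac{K_0}{\varepsilon^2}\cdot\frac{w_{k_1}^2+\dots+w_{k_r}^2}{h_{k_1}\cdots h_{k_r}}. \tag{9}
$$

Suppose $r\ge2$. If $k$ and $k'$ are consecutive wide cuts, in either order, then $m_k\le w_{k'}$. Indeed, either $|k-k'|=1$, or $k$ has a neighbor that is not wide and $m_k=\varepsilon$. Consequently

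$$
\frac{w_k^2}{h_kh_{k'}}\le\frac{\varepsilon m_k}{H}\cdot\frac{\varepsilon}{Hw_{k'}}\le\frac{\varepsilon^2}{H^2}.
$$

The remaining factors in the denominator of (9) are at least $H$, so $\|F_{IJ}\|\le K_0rH^{-r}$.

Suppose $r=1$, and write $k=k_1$. If $m_k=\varepsilon$, then (9) gives $\|F_{IJ}\|\le K_0/H$. Otherwise all cuts adjacent to $k$ are wide, so $I=\{k\}$ and $J=\{k+1\}$. For each cut $l$ with $|l-k|\le1$ we then have $G_l\ge h_l\ge m_k/\varepsilon$. Hence $\eta_k\le3\varepsilon/m_k$. Moreover,

$$
\sqrt{\sigma_k\sigma_{k+1}}\ge\varepsilon\max\big(\varepsilon,\ m_k\sqrt{\delta_k},\ m_k\sqrt{\delta_{k+1}}\big).
$$

The second bound in (5) now yields

$$
\|F_{IJ}\|\le\frac{\varepsilon m_k}{H}\cdot\frac{K_0\big(\sqrt{\delta_k}+\sqrt{\delta_{k+1}}+3\varepsilon/m_k\big)}{\sqrt{\sigma_k\sigma_{k+1}}}\le\frac{5K_0}{H}.
$$

Blocks with the same $r$ occupy distinct block rows and columns. Thus

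$$
\|F\|\le\frac{5K_0}{H}+K_0\sum_{r\ge2}rH^{-r}\le\frac{6K_0}{H}<\frac1{16}.
$$

With the original $\sigma_i$, this gives $x^\top Ez\le\frac1{32}\sum_i\sigma_i(|x_i|^2+|z_i|^2)$. Adding (8) and using $\sigma_i\ge\varepsilon^2$ proves (4).

**Step 5: the cost.** Let $\mathcal I$ be $\{0,\dots,n\}$ or $\{1,\dots,n-1\}$. For each $k\in\mathcal I$, select $l\in\mathcal I$ with $|l-k|\le1$ and $m_k=w_l$. This is possible for the second set because $w_0=w_n=1$.

An index is selected at most three times. Each $k$ makes one selection, so at most $\lfloor|\mathcal I|/3\rfloor$ indices are selected three times. Since $\varepsilon\le w_l\le1$,

$$
\prod_{k\in\mathcal I}h_k=\Big(\frac H\varepsilon\Big)^{|\mathcal I|}\prod_{k\in\mathcal I}\frac{w_k^2}{m_k}\le H^{|\mathcal I|}\varepsilon^{-\lfloor4|\mathcal I|/3\rfloor}.
$$

The first choice of $\mathcal I$ gives $\gamma=\Lambda^2\varepsilon^2\prod_{k=0}^nh_k\le K^n\varepsilon^{-2\kappa_n}$. The second gives $s_n/s_1\le K^n\varepsilon^{-2\kappa_n'}$. Since $s_1\le|Sx|/N(x)\le\Lambda^2s_n$, the proof is complete. ∎

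### C. Proofs of the upper bounds

*Theorem 1 for $L=0$.* Scale the output so that $\gamma(\mathcal M)=1/2$. We obtain a storage norm from the available storage, as in [5], [12]. Append $\zeta x_t$ to the output and call the result $\bar y_t$. By exponential stability and boundedness of $W$, the Lipschitz constant remains below one for small $\zeta>0$. Define

$$
N(x)^2=\sup_{j\ge0,\ p,\ u}\ \sum_{t<j}\big(|\bar y_t|^2-|u_t|^2\big),\qquad x_0=x.
$$

For fixed $j$ and $p$, the supremum over $u$ is a positive semidefinite quadratic form in $x$. These forms are uniformly bounded, because the gain is below one and the free response decays exponentially. Hence $N$ is a finite supremum of seminorms, and $N(x)\ge\zeta|x|$. Separating the first time step gives (3).

Proposition 1 now provides the strict certificate $\mathcal X=S^\top S$ at the required level.

*Theorem 1 for general $L$.* Grouping $L+1$ consecutive steps gives a model in $\mathcal Q(n,\alpha^{L+1})$ with scheduling set $\mathbb P^{L+1}$ and the same Lipschitz constant. By the first case, it has a strict quadratic storage function $V_0$ at a level $\gamma\le K^n(1-\alpha^{L+1})^{-\kappa_n}\gamma(\mathcal M)$. For the original model and $1\le j\le L+1$, let

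$$
V_j(x;q_0,\dots,q_{j-1})=\sup_u\Big[V_0(x_j)+\sum_{t<j}\big(|y_t|^2-\gamma^2|u_t|^2\big)\Big],
$$

where $x_0=x$ and $p_t=q_t$. For $x=0$ the bracket is negative definite in $u$, as one sees by prefixing $L+1-j$ steps with zero input. So each $V_j$ is a finite, positive semidefinite quadratic form in $x$.

We have $V_{L+1}\le V_0$ and, for $0\le j\le L$,

$$
V_j(x_1;q_1,\dots,q_j)+|y_0|^2-\gamma^2|u_0|^2\le V_{j+1}(x_0;q_0,\dots,q_j).
$$

Averaging over $j$ shows that $\frac1{L+1}\sum_{j=0}^LV_j$ defines a certificate with window $L$ and level $\gamma$. ∎

*Theorem 2.* Take $B,C,D$ to be zero, and let $N(x)=\sup_{t,p}|A(p_{t-1})\cdots A(p_0)x|$. This is a storage norm with $|x|\le N(x)\le\mu(\mathcal M)|x|$. By Proposition 1, $\|S\|\|S^{-1}\|\le K^n(1-\alpha)^{-\kappa'_n}\mu(\mathcal M)$, and $\mathcal X=S^\top S$ certifies the stated rate. ∎

## IV. Example

### A. The system

Fix $\beta\in(0,1)$. The state consists of blocks $z_1,\dots,z_\ell$ of dimensions $d_k\in\{1,2\}$, with $d_1=2$ and no two consecutive dimensions equal to one. Put $r_k=\beta/\sqrt{d_k}$. The input and output are scalar.

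The system has the finitely many modes listed below. The indices $j,j'$ range over the coordinates of the relevant blocks, $a,a'$ range over the sign vectors of those blocks, and $\varsigma=\pm1$. A block or output that is not mentioned is set to zero.

- **Idle:** $x^+=\beta x$.
- **Input:** $z_1^+=r_1a\,(z_{1,j}+u)$.
- **Link $k$**, for $k<\ell$: $z_k^+=r_ka\,z_{k,j}$ and $z_{k+1}^+=r_{k+1}a'\,(z_{k+1,j'}+\varsigma z_{k,j}/4)$.
- **Output:** $y=r_\ell z_{\ell,j}$ and, only if $d_\ell=2$, $z_\ell^+=r_\ell a\,z_{\ell,j}$.

Place the modes at equally spaced points of $\mathbb P=[0,1]$, including the endpoints, and interpolate linearly. The resulting $W$ is exactly representable by a ReLU network with one hidden layer.

**Proposition 2.** *This system belongs to $\mathcal Q(n,\alpha)$ for every $\alpha\in(\beta,1)$, where $n=\sum d_k$, and its Lipschitz constant is at most one.*

*Proof.* The conditions in Definition 1 and in (3) are convex in $W$, so it suffices to check the modes. Their state matrices are block lower triangular, with diagonal blocks of norm at most $\beta$. Scaling $z_k$ by $\zeta^k$ with $\zeta$ small makes all their norms less than $\alpha$.

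For the gain, take $N=\max_kN_k$, where

$$
N_k(x)=\begin{cases}\|z_k\|_\infty,&d_k=2,\\ \|z_{k-1}\|_\infty+|z_k|,&d_k=1.\end{cases}
$$

For a link with $d_{k+1}=1$, we have $d_k=2$ and

$$
N(x^+)\le\big(\tfrac1{\sqrt2}+\tfrac14\big)\|z_k\|_\infty+|z_{k+1}|\le N(x).
$$

For a link with $d_{k+1}=2$, we have $N(x^+)=\max(\|z_k^+\|_\infty,\|z_{k+1}^+\|_\infty)\le N(x)$, since $5/4<\sqrt2$. For an input mode, $N(x^+)^2\le\frac12(z_{1,j}+u)^2\le N(x)^2+u^2$. For an output mode, $N(x^+)^2+y^2\le z_{\ell,j}^2$. The idle mode is immediate. Thus (3) holds, and summing it gives the claim. ∎

### B. All equivalent models

**Proposition 3.** *Let $\rho=\beta^{L+1}$. If a model equivalent to this system has a certificate with window $L$ and level $\gamma$, then*

$$
\gamma^2\ge\frac{\rho^{2\ell+2}}{2\cdot16^{\ell-1}}\,(1-\rho^2)^{-(2\ell-2+d_\ell)}. \tag{10}
$$

*Proof.* A *round* consists of $L$ idle steps with zero input, followed by one step with any mode and any input $u$. When rounds are concatenated, the window at the start of each round contains only idle values. So the same quadratic form $V'$ in the state $x'$ of the equivalent model serves as its storage function at both ends of every round.

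We transfer $V'$ to our system by a standard argument from realization theory (cf. [13]). Let $\mathcal R$ be the span of the pairs $(x,x')$ that the two models reach from zero after a common sequence of rounds. By linearity, a round that starts in $\mathcal R$ ends in $\mathcal R$ and gives equal outputs.

The projection of $\mathcal R$ on the first component is all of $\mathbb R^n$. Indeed, the input modes span block 1. Applying link $k$ to block $k$ with both values of $\varsigma$ and subtracting then spans block $k+1$. Therefore

$$
V(x)=\min\{V'(x'):(x,x')\in\mathcal R\}
$$

is a positive semidefinite quadratic form on $\mathbb R^n$. For every mode it satisfies

$$
V(\beta^LAx+Bu)+|\beta^LCx|^2\le V(x)+\gamma^2u^2. \tag{11}
$$

Let $v_k$ be the average of $V$ over the coordinate vectors $e_{k,j}$ of block $k$. The average of $V$ over the sign vectors of that block is $d_kv_k$.

Apply (11) to link $k$ at $x=e_{k,j}+\varsigma b\,e_{k+1,j'}$ and $u=0$, where $b\in\mathbb R$. Average over $j,j',a,a',\varsigma$. All cross terms vanish, leaving

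$$
\rho^2v_k+\rho^2(b+\tfrac14)^2v_{k+1}\le v_k+b^2v_{k+1}.
$$

Since $\max_b[(\rho b+c)^2-b^2]=c^2/(1-\rho^2)$, we obtain

$$
v_k\ge\frac{\rho^2}{16(1-\rho^2)^2}\,v_{k+1}. \tag{12}
$$

In the same way, the input modes at $x=b\,e_{1,j}$ and $u=1$ give $(\rho b+\beta)^2v_1\le b^2v_1+\gamma^2$. Hence $\gamma^2\ge\rho^2v_1/(1-\rho^2)$.

The output modes at $x=e_{\ell,j}$ give $(1-\rho^2)v_\ell\ge\rho^2/2$ if $d_\ell=2$, and $v_\ell\ge\rho^2$ if $d_\ell=1$. Chaining these inequalities proves (10). ∎

*Proof of the lower bound in Theorem 1.* If $n=1$ or $\alpha^{L+1}\le1/2$, the bound follows from $\Gamma_L\ge1$. Otherwise take $\beta=\alpha^2$, so that $\rho\ge1/4$ and $1-\rho^2\le4(1-\alpha^{L+1})$. Let $(d_k)$ consist of $i\ge0$ copies of $(2,1)$, followed by the tail shown below.

| $n$ | Tail | $2\ell-2+d_\ell$ |
|---|---|---|
| $3i+2$ | $(2)$ | $4i+2$ |
| $3i+3$ | $(2,1)$ | $4i+3$ |
| $3i+4$ | $(2,2)$ | $4i+4$ |

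The last column equals $2\kappa_n$ in each case. By (10), the system is not equivalent to the zero model, so its Lipschitz constant is positive. Propositions 2 and 3 give the result. ∎

For instance, $(d_k)=(2,1,2)$ and $\beta=0.99$ give a quadratically stable, 1-Lipschitz system with five states. By (10), no model of any order produced by [1, Thm. 2] with $\gamma\le5000$ is equivalent to it.

### C. Two variants

*Proof of the lower bound in Theorem 2.* Since $\Omega\ge1$, we may assume $n\ge2$ and $\alpha>1/2$. Take $\beta=\alpha^2$, keep only the link modes, and now start the chain with a scalar block:

- For $n=3i+1$, use $i$ copies of $(1,2)$ followed by $(1)$.
- For $n=3i+3$, use $i+1$ copies of $(1,2)$.
- For $n=3i+2$, use the chain for $3i+1$, an extra scalar state $z_0$, and the two extra modes $z_1^+=\beta(z_1+\varsigma z_0)$.

Set $N_1=|z_0|+|z_1|$, with $z_0=0$ when that state is absent. The proof of Proposition 2 applies, and the extra modes are also triangular and nonexpansive for $N$. Thus the system lies in $\mathcal Q(n,\alpha)$. Since $\|x\|_\infty\le N(x)\le2\|x\|_\infty$, its overshoot is at most $2\sqrt n$.

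For any $\mathcal X$ in Definition 3, the form $V(x)=x^\top\mathcal Xx$ satisfies (12) with $\rho=\beta$. The same averaging for the extra modes gives $\beta^2(b+1)^2v_1\le v_0+b^2v_1$ for all $b$, so $v_0\ge\beta^2v_1/(1-\beta^2)$.

The ratio of the first $v_k$ to the last is therefore at least $K^{-n}(1-\beta^2)^{-e}$. Here $e=4i,\ 4i+1,\ 4i+2$ for $n=3i+1,\ 3i+2,\ 3i+3$, respectively, so $e=2\kappa'_n$. This ratio is at most $\lambda_{\max}(\mathcal X)/\lambda_{\min}(\mathcal X)$, and $1-\beta^2\le4(1-\alpha)$. ∎

*Proof of Corollary 1.* Take $\ell=\lfloor n/2\rfloor$ planar blocks and the three kinds of modes

$$
z_1^+=a\,u,\qquad z_{k+1}^+=a\,z_{k,j},\qquad y=z_{\ell,j}.
$$

The norm $\|\cdot\|_\infty$ satisfies (3). The state matrices are strictly triangular, so the system is quadratically stable at every rate $\alpha>0$. The argument of Proposition 3 with $L=0$ gives $\gamma^2\ge2v_1$, $v_k\ge2v_{k+1}$ and $v_\ell\ge1$. After adding an unused state if $n$ is odd, we obtain $\log\Gamma_0(n,\alpha)\ge\frac n6\log2$.

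Theorem 1 gives $\log\Gamma_0(n,\alpha)\ge\frac n2\log\frac1{1-\alpha}-n\log K$. A convex combination of the two bounds, with a small absolute weight on the second, proves the lower estimate. The upper estimate follows directly from Theorem 1. ∎

## V. Conclusions

Every quadratically stable LPV-SS system has a quadratic Lipschitz certificate within a factor $K^n(1-\alpha)^{-\kappa_n}$ of its true Lipschitz constant. For exact representation under arbitrary scheduling, the exponent $\kappa_n$ cannot be reduced by adding states, enriching the coefficient functions, or giving the storage function a fixed scheduling window. The best base of the exponential factor is not determined here. Neither are the sharp losses for approximate models or for rate-bounded scheduling.

## Appendix

Part (a) of the first lemma is Schur's classical multiplier bound.

**Lemma 1.** *(a) If $P\succeq0$, then $|x^\top(P\circ M)z|\le\|M\|\,(\sum P_{ii}x_i^2)^{1/2}(\sum P_{ii}z_i^2)^{1/2}$.*

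*(b) Let $\theta_1,\dots,\theta_{n-1}\in[0,1]$ and $\theta_0=\theta_n=0$. Let $\Theta$ be the symmetric $n\times n$ matrix with $\Theta_{ij}=\prod_{i\le k<j}\theta_k$ for $i\le j$. Then $\Theta\succeq\frac14\operatorname{diag}(\psi_i)$, where $\psi_i=\min(1-\theta_{i-1}^2,\,1-\theta_i^2)$.*

*Proof.* (a) Write $P_{ij}=\langle f_i,f_j\rangle$. Then $x^\top(P\circ M)z=\sum_{i,j}M_{ij}\langle x_if_i,z_jf_j\rangle$, and $\|M\otimes I\|=\|M\|$.

(b) By continuity, assume that all $\theta_k<1$. The matrix $\Theta$ is the covariance of the chain $\xi_1=\chi_1$, $\xi_{k+1}=\theta_k\xi_k+\sqrt{1-\theta_k^2}\,\chi_{k+1}$, with independent standard normal $\chi_k$. Hence

$$
z^\top\Theta^{-1}z=z_1^2+\sum_{k=1}^{n-1}\frac{(z_{k+1}-\theta_kz_k)^2}{1-\theta_k^2}\le4\sum_{i=1}^n\frac{z_i^2}{\psi_i}.
$$

Inverting gives the claim. ∎

The next proof uses a greedy basis in the manner of Dvoretzky and Rogers [14]. It also uses the classical idea of averaging over a convex body to make a bounded group orthogonal [15], applied here to an approximate semigroup.

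**Lemma 2.** *Let $N$ be a norm on Euclidean $\mathbb R^n$, and let $\mathcal S$ be the semigroup of linear maps that are nonexpansive for both $N$ and $|\cdot|$. There are orthonormal coordinates and a matrix $T=\operatorname{diag}(\tau_i)$, with $0<\tau_1\le\dots\le\tau_n$, for which the following holds. Put $\hat M=T^{-1}MT$, $G_k=\tau_{k+1}/\tau_k$ for $1\le k<n$, $G_k=\infty$ otherwise, and $\eta_k=G_{k-1}^{-1}+G_k^{-1}+G_{k+1}^{-1}$. Then*

*(a) $K^{-n}|T^{-1}x|\le N(x)\le K^n|T^{-1}x|$ for all $x$;*

*(b) $\|\hat M\|\le K$ for all $M\in\mathcal S$;*

*(c) $|\hat M_{k,k+1}|\le K\big(2-M_{kk}^2-M_{k+1,k+1}^2+\eta_k\big)$ for all $M\in\mathcal S$ and $1\le k<n$.*

*Proof.* **A greedy basis.** Let $\mathcal B$ be the unit ball of $N$. Successively choose $e_i$ to minimize $\max_{x\in\mathcal B}\langle e,x\rangle$ over unit vectors $e$ orthogonal to $e_1,\dots,e_{i-1}$, and call the minimum $\lambda_i$. Then $\lambda_1\le\dots\le\lambda_n$ and $|x_i|\le\lambda_iN(x)$.

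By minimality, the projection of $\mathcal B$ on $\operatorname{span}(e_j,\dots,e_n)$ contains the Euclidean ball of radius $\lambda_j$. So $\mathcal B$ contains a vector

$$
f_j=\lambda_je_j+\sum_{k<j}c_{kj}\lambda_ke_k,\qquad |c_{kj}|\le1.
$$

Induction gives $N(\lambda_je_j)\le2^{j-1}$.

For $M\in\mathcal S$ and $i<j$, the bounds $|(Mf_j)_i|\le\lambda_i$ and $|M_{ik}|\le1$ imply

$$
\lambda_j|M_{ij}|\le2\sum_{k\le i}\lambda_k+\sum_{i<k<j}\lambda_k|M_{ik}|.
$$

By induction on $j$, $\lambda_j|M_{ij}|\le2^{j-i}\sum_{k\le i}\lambda_k$. Put $\omega_i=4^{-i}\lambda_i$, $\omega_k^-=\max_{i\le k}\omega_i$ and $\omega_k^+=\min_{j>k}\omega_j$. The last bound yields

$$
|M_{ij}|\le\tfrac43\,2^{i-j}\,\omega_i^-/\omega_j\qquad(i<j). \tag{13}
$$

Define $T$ by $\tau_1=\lambda_1$ and $G_k=\max(1,\omega_k^+/\omega_k^-)$.

**Property (a).** Since $G_k\le\lambda_{k+1}/\lambda_k$, we have $\tau_j\le\lambda_j$.

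For a converse bound, consider a level in $(\log\omega_1,\log\omega_j)$ that lies in none of the $n$ intervals $[\log(\omega_i/4),\log\omega_i]$. Because $\omega_{i+1}\ge\omega_i/4$, the sequence $\log\omega_i$ stays above this level once it has passed it. The level therefore lies in $(\log\omega_k^-,\log\omega_k^+)$ for some $k<j$. Comparing lengths gives

$$
\sum_{k<j}\log G_k\ge\log(\omega_j/\omega_1)-n\log4,
$$

so $\tau_j\ge16^{-n}\lambda_j$. Together with $|x_i|\le\lambda_iN(x)$ and $N(\lambda_je_j)\le2^{j-1}$, this proves (a).

**Property (b).** For $k<k'$ we have $\omega_k^+\le\omega_{k'}^-$. If $\tau_j>\tau_i$, telescoping the factors $G_k>1$ therefore gives $\tau_j/\tau_i\le\omega_j/\omega_i^-$. By (13),

$$
|M_{ij}|\le|\hat M_{ij}|\le\tfrac43\,2^{i-j}\qquad\text{whenever }\tau_j>\tau_i.
$$

These entries form a matrix of norm at most $4/3$, both in $M$ and in $\hat M$. The remaining part of $M$ thus has norm at most $7/3$. Passing to $\hat M$ multiplies that part entrywise by the matrix $\Theta$ of Lemma 1 with $\theta_k=1/G_k$, which does not increase its norm. Hence $\|\hat M\|\le4$.

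**A planar estimate.** Fix $k$, and let $\pi(M)$ be the principal submatrix of $\hat M$ on $\{k,k+1\}$. For any matrix $M$, the part of $\hat M$ with row indices $>l$ and column indices $\le l$ has norm at most $\|M\|/G_l$. Consequently, if $M,M',\hat M,\hat M'$ all have norm $O(1)$, then

$$
\pi(MM')=\pi(M)\pi(M')+O(\eta_k),\qquad \pi(M)_{21}=O(\eta_k). \tag{14}
$$

The norm $\nu(z)=\sup_{M\in\mathcal S}|\pi(M)z|$ on $\mathbb R^2$ satisfies $|z|\le\nu(z)\le4|z|$. For $M\in\mathcal S$, (14) shows that the upper triangular part of $\pi(M)$ has $\nu$-operator norm at most $1+K\eta_k$. Dividing by this number gives a $\nu$-nonexpansive upper triangular matrix $Y=\pi(M)+O(\eta_k)$. With $d=|\det Y|$,

$$
0\le1-d=O(\Delta),\qquad \Delta:=2-M_{kk}^2-M_{k+1,k+1}^2+\eta_k.
$$

Write $\int_{\nu(z)\le1}zz^\top dz=ZZ^\top$ with $Z$ upper triangular. Both $Z$ and $Z^{-1}$ are $O(1)$. Since $Y$ maps the unit ball of $\nu$ into itself, a change of variables gives $d\,YZZ^\top Y^\top\preceq ZZ^\top$.

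Suppose $d\ge1/2$. The singular values of the triangular matrix $Y'=Z^{-1}YZ$ have product $d$ and are at most $d^{-1/2}$. Their squared difference is $\operatorname{tr}(Y'^\top Y')-2d$. Hence

$$
(Y'_{12})^2\le\operatorname{tr}(Y'^\top Y')-2d\le(d^{-1/2}-d^{3/2})^2,
$$

and $Y'_{12}=O(1-d)$. For $d<1/2$ the same conclusion holds because $Y'=O(1)$.

Factor $Z$ as $U_k=\left[\begin{smallmatrix}1&t_k\\0&1\end{smallmatrix}\right]$ times a diagonal matrix. Then $t_k=O(1)$ does not depend on $M$, and

$$
\big(U_k^{-1}\pi(M)U_k\big)_{12}=O(\Delta). \tag{15}
$$

**Property (c).** It remains to realize all the shears $U_k$ by one orthogonal change of coordinates. Let $R_k$ be the rotation that acts on the coordinates $k,k+1$ as

$$
\big(1+t_k^2/G_k^2\big)^{-1/2}\begin{bmatrix}1&t_k/G_k\\-t_k/G_k&1\end{bmatrix}.
$$

Let $R_{\rm o}$ and $R_{\rm e}$ be the products of the $R_k$ over odd and even $k$. They are block diagonal. They and their transposes have norm $O(1)$ after conjugation by $T$.

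For fixed $k$, the product that contains $R_k$ has image $U_k+O(\eta_k)$ under $\pi$, and its transpose has image $U_k^{-1}+O(\eta_k)$. The other product and its transpose have image $I+O(\eta_k)$. With $R=R_{\rm o}R_{\rm e}$, (14) gives

$$
\pi(R^\top MR)=U_k^{-1}\pi(M)U_k+O(\eta_k).
$$

Since $\pi(M)_{21}=O(\eta_k)$, the diagonal entries of this matrix differ from $M_{kk}$ and $M_{k+1,k+1}$ by $O(\eta_k)$. Thus (15) proves (c) in the coordinates $R^\top x$, with the same $T$. Properties (a) and (b) persist because $T^{-1}RT$ and its inverse have norm $O(1)$. ∎
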